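# A Short Proof of the Convergence Rate of Sieved Tanh-Network Estimators of Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Ding, Xue and Li showed that a sieved semi-dual estimator over a suitable class of tanh networks recovers an optimal transport map with squared $L^2$ risk $n^{-\alpha/(d+2\alpha)}$, up to logarithmic factors. The source measure is sub-Weibull, and the Brenier potential is $C^\alpha$, $\alpha\ge2$, with Hessian and Hölder constants of polynomial growth. We give a short, self-contained proof with the same bounds on depth, width, weights and Hessians. The main observation is that, after a common first layer of $3d$ neurons, one tanh neuron reproduces one Gaussian together with two derivatives. This replaces the Sobolev approximation theory of tanh networks by a Riemann sum. The statistical part needs only a pointwise inequality and a maximum over a finite set.

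## 1 Introduction

An optimal transport (OT) map can be estimated from two unpaired samples by minimizing the empirical semi-dual functional over a class of potentials. Hütter and Rigollet [7] analyzed this method on bounded domains, and Divol, Niles-Weed and Pooladian [4] treated general function classes under a Poincaré inequality. Ding, Li and Xue [3] restricted the convex conjugate to a ball, which removes the need for strong convexity. Li, Ding, Xue and Li [8] developed this sieved estimator further. Their analysis culminates in a convergence rate for tanh neural networks (TNNs), Theorem 3.7 of [8], stated in full there as Theorem E.1.

The proof in [8] passes through a truncated stability bound, a three-term oracle inequality, Dudley's entropy integral and a covering bound for networks [11]. Its approximation step mollifies the potential and invokes Theorem 5.1 of De Ryck, Lanthaler and Mishra [2]. That theorem in turn requires networks for all monomials up to a given degree, for multiplication and for an approximate partition of unity, each with Sobolev error bounds.

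**Contributions.** We prove the TNN theorem without invoking these results.

- *Approximation.* We approximate the potential by a sum of Gaussians and spend one neuron on each. The first layer computes only approximations of $x$ and $|x|^2$, whatever the smoothness $\alpha$. The Hessian is controlled on all of $\mathbb R^d$.
- *Estimation.* We compare the empirical and population objectives directly on a grid of parameters. No chaining, truncated empirical process or difference class is needed.

Beyond calculus and elementary probability, we use Poisson summation for a Gaussian and the maximal inequality for finitely many averages. We do not reprove the intermediate results of [8] for general function classes.

**Related work.** The pointwise inequality (5) below is the computation behind Propositions 3.3 and 3.4 of [8], with antecedents in [4, 7]. Confining the minimizer to a bounded subclass also appears in [4]. The high-order combination of Gaussian kernels is the one used by Eberts and Steinwart [5]. Discretizing Gaussian convolutions by Poisson summation is a technique of Maz'ya and Schmidt [10] and Hangelbroek and Ron [6], among others. It has long been known that a sigmoid unit with $|x|^2$ as an extra input acts as a radial unit [9, 12]. Obtaining a square from a second difference of the activation is also standard [2]. Our contribution is to combine these ideas with the global Hessian bound and the weight bound that the theorem requires.

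## 2 Preliminaries

**Notation.** Let $\langle x\rangle=1+|x|$ and $B_r=\{x\in\mathbb R^d:|x|\le r\}$. For matrices, $|\cdot|$ is the operator norm. We write $\mu f=\int f\,d\mu$, and $\|\cdot\|_\infty$ is the supremum over $\mathbb R^d$. For $\beta>0$ and $b\ge0$, a $C^2$ function is *$(\beta,b)$-smooth* if $|\nabla^2\varphi(x)|\le\beta\langle x\rangle^b$ for all $x$.

Constants $C$ may depend on the fixed data of the problem, but not on $n$. Throughout, **$A\lesssim A'$ means $A\le C(\log n)^C A'$ for all large $n$.**

**The estimator.** Let $\mu_n,\nu_n$ be the empirical measures of $n$ i.i.d. samples from $\mu$ and from $\nu$. Given a radius $R$, put

$$\varphi_R^*(y)=\max_{z\in B_R}\{z\cdot y-\varphi(z)\},\qquad S_n(\varphi)=\mu_n\varphi+\nu_n\varphi_R^*,\qquad S(\varphi)=\mu\varphi+\nu\varphi_R^*.$$

The sieved estimator $\tilde\varphi_n$ is any measurable minimizer of $S_n$ over the class $\mathcal F$ defined next.

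**The network class.** Given $\alpha\ge2$, set

$$k=\lfloor\alpha\rfloor,\qquad N=\lceil n^{1/(d+2\alpha)}\rceil,\qquad \kappa=N^{\omega},\qquad \omega=\frac{d(d+(k+2)^2+4)+2}{2}.$$

Let $\mathcal T$ consist of all fully connected networks

$$x\mapsto A_3\tanh\big(A_2\tanh(A_1x+c_1)+c_2\big)+c_3$$

with hidden layers of sizes $3d$ and $N^d$, and with all parameters in $[-\kappa,\kappa]$. The depth is $L=3$ and the width is $W=\max(3d,N^d)$. Let $\mathcal F$ be the set of $(\beta,k+b+1)$-smooth members of $\mathcal T$. It depends only on $n,d,\alpha,\beta,b$. It contains $0$ and has a compact parameter set, so a minimizer exists.

## 3 Main Results

**Assumption 3.1 (Sub-Weibull source).** For some $\lambda,K>0$ and all $t>0$, we have $\mu(|x|\ge t)\le2\exp(-(t/K)^\lambda)$.

**Assumption 3.2 (Smooth potential).** We have $\nu=(\nabla\varphi_0)_\#\mu$, where $\varphi_0$ is convex, $(\beta,b)$-smooth and in $C^\alpha(\mathbb R^d)$ with $\alpha\ge2$. The last condition means that $\varphi_0\in C^k$ and that the $(\alpha-k)$-Hölder constant of $\nabla^k\varphi_0$ on $B_r$ grows at most polynomially in $r$.

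**Theorem 3.3 (OT estimation with tanh networks; [8, Theorem 3.7]).** *Let Assumptions 3.1 and 3.2 hold, and let $R=C_0(\log n)^{1/\lambda}$ for any constant $C_0>K$. Then the sieved estimator over $\mathcal F$ satisfies*

$$\mathbb E\|\nabla\tilde\varphi_n-\nabla\varphi_0\|_{L^2(\mu)}^2\lesssim n^{-\frac{\alpha}{d+2\alpha}}.$$

The proof rests on the following approximation result.

**Proposition 3.4 (Approximation with a global Hessian bound).** *Let Assumption 3.2 hold, with $R$ as above. For large $n$ there is a $(\beta,b+3)$-smooth network $\bar\varphi\in\mathcal T$ such that*

$$\|\bar\varphi-\varphi_0\|_{L^\infty(B_R)}\lesssim N^{-\alpha}.$$

*In particular $\bar\varphi\in\mathcal F$, because $k\ge2$.*

**Remark 3.5 (Comments on Theorem 3.3).**

1. The choice $C_0=4K+2$ meets the condition on the sieve radius in [8, Equation (62)].
2. Polynomial growth of the Hölder constant is left implicit in [8], where Equation (64) relies on it. It holds when $\nabla^k\varphi_0$ is globally Hölder, and it is automatic when $\alpha=2$.
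3. The theorem of [8] asserts that a suitable class exists. Its proof takes the smooth members of a particular architecture and uses an entropy bound for $O(N^d)$ nonzero parameters. Our proof also applies if $\mathcal T$ is enlarged to any class with two hidden layers of width $O(N^d)$ and with $O(N^d)$ nonzero parameters of size $O(\kappa)$. Indeed, such a class still meets only $n^{O(N^d)}$ of the cubes in Step 3 of Appendix A, and nothing else changes.

## A Proof of Theorem 3.3

*Proof of Theorem 3.3.* Let $n$ be large and put $q=k+b+1$. Both $\mu$ and $\nu$ have moments of all orders, since $|\nabla\varphi_0(x)|\le C\langle x\rangle^{b+1}$. By Taylor's formula, every $\varphi\in\mathcal F$ satisfies

$$|\varphi(x)-\varphi(0)-\nabla\varphi(0)\cdot x|\le\beta\langle x\rangle^{q+2}.\tag{1}$$

**Step 1. Bounding the gradient at the origin.** Consider the event

$$\Omega=\{\mu_n\langle x\rangle^{q+2}+\nu_n|y|\le R/2\}.$$

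For each even $p$, the two averages have $p$-th central moments $O(n^{-p/2})$. Since $R\to\infty$, Markov's inequality shows that $\mathbb P(\Omega^c)$ decays faster than every power of $n$. Gradients of networks in $\mathcal T$ are bounded by a fixed power of $n$. Hence $\Omega^c$ contributes $O(1/n)$ to the risk.

On $\Omega$, let $a=\nabla\tilde\varphi_n(0)$. If $a\ne0$, take $z=-Ra/|a|$ in the conjugate and use (1) to get

$$\tfrac12R|a|-\tfrac12R^2-2\beta(1+R)^{q+2}\le S_n(\tilde\varphi_n)\le S_n(0)\le\tfrac12R^2.$$

So on $\Omega$ the estimator belongs to

$$\mathcal F'=\{\varphi\in\mathcal F:|\nabla\varphi(0)|\le R^2+2\beta(1+R)^{q+2}\}.$$

The network $\bar\varphi$ of Proposition 3.4 is bounded by a constant on $B_1$, so (1) puts it in $\mathcal F'$ as well. Uniformly over $\varphi\in\mathcal F'$,

$$|\nabla\varphi(x)|+|\varphi(x)-\varphi(0)|\lesssim\langle x\rangle^{q+2},\qquad|\varphi_R^*(y)+\varphi(0)|\lesssim\langle y\rangle.\tag{2}$$

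**Step 2. Bounding the duality gap.** For $\varphi\in\mathcal F'$, define

$$\ell_\varphi(x)=\max_{z\in B_R}\{\varphi(x)-\varphi(z)+\nabla\varphi_0(x)\cdot(z-x)\}.\tag{3}$$

Since $\nu=(\nabla\varphi_0)_\#\mu$, we have

$$\mu\ell_\varphi=S(\varphi)-\mu(x\cdot\nabla\varphi_0).\tag{4}$$

Choose $1\le D\lesssim1$ that bounds $|\nabla^2\varphi|$ and $|\nabla\varphi-\nabla\varphi_0|$ on $B_R$ for all $\varphi\in\mathcal F'$. Then, for $x\in B_{R-1}$,

$$\frac{|\nabla\varphi(x)-\nabla\varphi_0(x)|^2}{2D}\le\ell_\varphi(x)\le2\|\varphi-\varphi_0\|_{L^\infty(B_R)}.\tag{5}$$

For the lower bound, take $z=x+(\nabla\varphi_0(x)-\nabla\varphi(x))/D\in B_R$ in (3) and expand $\varphi$ to second order. For the upper bound, use convexity in the form $\nabla\varphi_0(x)\cdot(z-x)\le\varphi_0(z)-\varphi_0(x)$.

By (2), both $|\ell_\varphi|$ and $|\nabla\varphi-\nabla\varphi_0|^2$ are $\lesssim\langle x\rangle^{2q+4}$. Also $\mu(B_{R-1}^c)\le2/n$, because $C_0>K$. Integrate (5), and apply Cauchy–Schwarz outside $B_{R-1}$. This gives a number $\delta\lesssim n^{-1/2}$ such that, for all $\varphi\in\mathcal F'$,

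$$\frac{\|\nabla\varphi-\nabla\varphi_0\|_{L^2(\mu)}^2}{2D}-\delta\le\mu\ell_\varphi\le2\|\varphi-\varphi_0\|_{L^\infty(B_R)}+\delta.\tag{6}$$

**Step 3. Bounding the statistical error.** Let $\Delta=\sup_{\mathcal F'}|S_n-S|$. The function $\tanh$ is 1-Lipschitz and bounded by 1. Going through the three layers, we see that two networks whose parameters differ entrywise by at most $\tau$ differ at $x$ by at most $5\sqrt d\,W^2\kappa^2\tau\langle x\rangle$. Choose $\tau$ to make this $\langle x\rangle/n$. Their sieved conjugates then differ by at most $(1+R)/n$ everywhere.

Cut the parameter space into cubes of side $\tau$, and pick a member of $\mathcal F'$ from each cube that contains one. There are $O(N^d)$ parameters, so we obtain $M\le n^{CN^d}$ networks $\varphi_j$, and

$$\mathbb E\Delta\le\mathbb E\max_{j\le M}|S_n(\varphi_j)-S(\varphi_j)|+CR/n.$$

Apply Lemma C.1 to the functions $\varphi_j-\varphi_j(0)$ and $(\varphi_j)_R^*+\varphi_j(0)$, with the envelopes in (2). It yields $\mathbb E\Delta\lesssim\sqrt{N^d/n}$.

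**Step 4. Conclusion.** On $\Omega$, minimality and (4) give $\mu\ell_{\tilde\varphi_n}\le\mu\ell_{\bar\varphi}+2\Delta$. By (6) and Proposition 3.4,

$$\mathbb E\|\nabla\tilde\varphi_n-\nabla\varphi_0\|_{L^2(\mu)}^2\lesssim N^{-\alpha}+\sqrt{N^d/n}+n^{-1/2}\lesssim n^{-\frac{\alpha}{d+2\alpha}}.\qquad\square$$

## B Proof of Proposition 3.4

Let $G(x)=e^{-\pi|x|^2}$ and $G_\sigma=\sigma^{-d}G(\cdot/\sigma)$, so that $G_\sigma*G_s=G_{\sqrt{\sigma^2+s^2}}$. Let $Z$ have density $G$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $B_1$ and vanishes outside $B_2$.

*Proof of Proposition 3.4.* Put $h=(\log n)^c/N$, where the constant $c\ge0$ is chosen in Step 3. Until then, the factors hidden in $\lesssim$ do not depend on $c$.

**Step 1. Smoothing with Gaussians.** The function $f=\chi(\cdot/R)\varphi_0$ agrees with $\varphi_0$ on $B_R$ and has $C^\alpha$ norm $\lesssim1$. Since $|\nabla^i\varphi_0(x)|\le C\langle x\rangle^{b+2-i}$ for $i\le2$, the product rule gives

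$$|\nabla^2(f-\varphi_0)(x)|\le C\langle x\rangle^b\,\mathbb I(|x|\ge R)\le\tfrac\beta2|x|\langle x\rangle^b.\tag{7}$$

Define the averaged finite difference

$$e(x)=\mathbb E\sum_{j=0}^{k+1}(-1)^j\binom{k+1}{j}f(x+jhZ).$$

Then $f-e$ is a fixed linear combination of the functions $G_{jh}*f$, $1\le j\le k+1$.

For $i\le2$, a difference of order $k+1$ and step $y$ of $\nabla^if$ is $\lesssim|y|^{\alpha-i}$. To see this, write $k-i$ of the differences as integrals of derivatives, apply the Hölder condition to the next one, and bound each remaining one by a factor 2. Hence, for some $1\le H\lesssim1$,

$$\|\nabla^ie\|_\infty\le Hh^{\alpha-i},\qquad i=0,1,2.\tag{8}$$

**Step 2. Keeping the constant $\beta$.** The function $f-e$ is already $(C,b)$-smooth and within $Hh^\alpha$ of $f$. This step serves only to obtain the constant $\beta$ of Assumption 3.2, which leaves no slack at the origin. Write

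$$m_g(x)=\max\{\lambda_{\max}(\nabla^2g(x)),\ \beta-\lambda_{\min}(\nabla^2g(x))\}.$$

This is a convex, 1-Lipschitz function of the Hessian. Convexity of $\varphi_0$ gives $m_{\varphi_0}(x)\le\beta\langle x\rangle^b$. With $\eta=Hh^{\alpha/3}$, we first find $u$ such that

$$\|u-f\|_\infty\lesssim h^\alpha,\qquad m_u(x)\le\beta\langle x\rangle^{b+2}+\eta.\tag{9}$$

If $\alpha\ge3$, then $\alpha-2\ge\alpha/3$, and $u=f-e$ works by (7) and (8).

If $\alpha<3$, we restore $f$ near the origin and smooth at a finer scale:

$$g=f-(1-\chi(\cdot/\rho))e,\qquad u=G_s*g,\qquad\rho=C_1Hh^{\alpha-2},\qquad s=h^{\alpha/2}.$$

Here $C_1\ge1$, so $\rho\ge h$. For $C_1$ large, (8) gives

$$|\nabla^2(g-f)(x)|\le CHh^{\alpha-2}\,\mathbb I(|x|\ge\rho)\le\tfrac\beta2|x|.$$

Together with (7), this shows $m_g(x)\le\beta\langle x\rangle^{b+1}$. Jensen's inequality and $\langle x+sZ\rangle\le\langle x\rangle\langle sZ\rangle$ then give

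$$m_u(x)\le\beta(1+Cs)\langle x\rangle^{b+1}\le\beta\langle x\rangle^{b+2}+\eta.$$

The last inequality is immediate for $|x|\ge Cs$, and follows from $s=o(\eta)$ otherwise. Since $\mathbb EZ=0$, we also have $\|u-g\|_\infty\le Cs^2\|\nabla^2g\|_\infty\lesssim h^\alpha$. As $|g-f|\le|e|$, this proves (9).

Now add one Gaussian, $w(x)=\pi^{-1}\eta t_0^2\,G(x/t_0)$ with $t_0=C_2\eta$. It satisfies $\|w\|_\infty\lesssim\eta^3\lesssim h^\alpha$. Since $\nabla^2G$ is Lipschitz and $\nabla^2G(0)=-2\pi I$, a large constant $C_2$ gives $|\nabla^2w(x)+2\eta I|\le\beta|x|$. Once $4\eta\le\beta$, applying (9) to the largest and the smallest eigenvalue yields

$$|\nabla^2(u+w)(x)|\le\beta\langle x\rangle^{b+2}+\beta|x|-\eta\le\beta\langle x\rangle^{b+3}-\eta.\tag{10}$$

**Step 3. Passing to a network.** In both cases, $u$ is a sum of at most $k+2$ functions $G_\sigma*v$, where $v$ vanishes outside a ball $B_r$ and

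$$\|v\|_\infty\lesssim1,\qquad h^{\alpha/2}\le\sigma\le Ch,\qquad r/\sigma\lesssim1/h.$$

Indeed, the terms coming from $f-e$ have $r=2R$ and $\sigma\ge h$. When $\alpha<3$ there is one more term, $G_s*(\chi(\cdot/\rho)e)$, and for it $r/\sigma=2\rho/s\lesssim h^{\alpha/2-2}\le1/h$.

Apply Lemma C.2 with $\Lambda=\log n$ to each term, and add $w$. We obtain

$$\Gamma(x)=\sum_{j=1}^Ja_j\,G\Big(\frac{x-z_j}{t_j}\Big),\qquad J+\sum_j|a_j|\lesssim h^{-d}.$$

For $i\le2$, the error $\|\nabla^i(\Gamma-u-w)\|_\infty$ decays faster than every power of $n$. Fixing $c$ large enough, we have

$$J\le N^d,\qquad\sum_j|a_j|\le N^d,\qquad|z_j|\lesssim1,\qquad N^{-\alpha/2}\lesssim t_j\lesssim N^{-2/3}.\tag{11}$$

Lemma C.3 turns $\Gamma$ into a network $\bar\varphi\in\mathcal T$, and $\|\bar\varphi-f\|_\infty\lesssim N^{-\alpha}$. Moreover,

$$\|\nabla^2(\bar\varphi-u-w)\|_\infty\lesssim N^{-\alpha/2}.$$

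This is at most $\eta$ for large $n$, because $\eta\ge N^{-\alpha/3}$. By (10), $\bar\varphi$ is $(\beta,b+3)$-smooth. $\square$

## C Auxiliary Lemmas

### C.1 Supporting Lemma for Theorem 3.3

**Lemma C.1 (Finite maximal inequality).** *Let $P_n$ be the empirical measure of $n$ i.i.d. samples from $P$. If $|g_1|,\dots,|g_M|\le\Phi$, then*

$$\mathbb E\max_{j\le M}|(P_n-P)g_j|\le2\|\Phi\|_{L^2(P)}\sqrt{2\log(2M)/n}.$$

*Proof of Lemma C.1.* This is standard; see [1]. Symmetrization costs a factor 2. Given the sample, each Rademacher average is sub-Gaussian with variance proxy $P_n\Phi^2/n$. The expected maximum of their absolute values is therefore at most $\sqrt{2\log(2M)P_n\Phi^2/n}$. Conclude by Jensen's inequality. $\square$

### C.2 Gaussian Sums and Tanh Neural Networks

**Lemma C.2 (Riemann sum for a Gaussian convolution).** *Let $v\in L^1$ vanish outside $B_r$, and let $\sigma>0$, $t=\sigma/\sqrt2$ and $\Lambda\ge1$. There is a sum $\Gamma=\sum_za_zG((\cdot-z)/t)$ with at most $(2\Lambda(r/t+\Lambda)+1)^d$ terms and with centers in $B_{r+\Lambda t}$, such that*

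$$\sum_z|a_z|\le Ct^{-d}\|v\|_1,\qquad\|\nabla^i(\Gamma-G_\sigma*v)\|_\infty\le Ct^{-d-i}\|v\|_1e^{-\Lambda^2}\quad(i\le2).$$

*Here $C$ depends only on $d$.*

*Proof of Lemma C.2.* By dilation, assume $t=1$. Take $a_z=\Lambda^{-d}(G*v)(z)$ for $z\in\Lambda^{-1}\mathbb Z^d\cap B_{r+\Lambda}$. The construction is linear in $v$, so it suffices to prove the two bounds for a unit point mass at $y\in B_r$ and then integrate.

Completing the square and applying Poisson summation gives

$$\Lambda^{-d}\sum_{z\in\Lambda^{-1}\mathbb Z^d}G(z-y)G(x-z)=G_{\sqrt2}(x-y)\sum_{j\in\mathbb Z^d}e^{-\pi\Lambda^2|j|^2/2}\cos\big(\pi\Lambda j\cdot(x+y)\big).$$

The term $j=0$ is the target. Since $\pi/2>1$, the other terms and their first two derivatives in $x$ sum to at most $Ce^{-\Lambda^2}$.

Finally, $\Lambda^{-d}\sum_ze^{-2|z-y|^2}\le C$, which bounds $\sum_z|a_z|$. The omitted lattice points have $|z-y|>\Lambda$, so they satisfy $G(z-y)\le e^{-\Lambda^2}e^{-2|z-y|^2}$. Their total weight is thus at most $Ce^{-\Lambda^2}$. $\square$

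**Lemma C.3 (One neuron per Gaussian).** *Let $\Gamma=\sum_{j\le J}a_jG((\cdot-z_j)/t_j)$ satisfy (11). For large $n$ there is $\varphi\in\mathcal T$ with*

$$\|\varphi-\Gamma\|_\infty\lesssim N^{-3\alpha/2},\qquad\|\nabla^2(\varphi-\Gamma)\|_\infty\lesssim N^{-\alpha/2}.$$

*Proof of Lemma C.3.* Put $\varepsilon=N^{-d-3\alpha/2}$, $T^2=N^\alpha/\varepsilon$ and $\theta=\tanh1$. The first layer consists of the $3d$ neurons $\tau_l=\tanh(x_l/T)$ and $\tanh(1\pm x_l/T)$, $1\le l\le d$. Define $U=T(\tau_1,\dots,\tau_d)$ and

$$Q=\frac{T^2}{2\theta(1-\theta^2)}\sum_{l}\Big(2\theta-\tanh\big(1+\tfrac{x_l}T\big)-\tanh\big(1-\tfrac{x_l}T\big)\Big)=\sum_l\frac{T^2\tau_l^2}{1-\theta^2\tau_l^2}.$$

The second equality follows from the addition formula for $\tanh$. Thus $U$ and $Q$ are affine in the first layer, and $Q\ge|U|^2$.

For a Gaussian with center $z$ and scale $t$, set

$$p=\frac{\pi(Q-2z\cdot U+|z|^2)}{t^2},\qquad\psi=\frac1{2\varepsilon}\Big(1+\tanh\frac{\log\varepsilon-p}2\Big)=\frac{e^{-p}}{1+\varepsilon e^{-p}}.$$

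The function $\psi$ uses a single neuron of the second layer. We claim that

$$\big\|\nabla^i\big(\psi-G((\cdot-z)/t)\big)\big\|_\infty\lesssim\varepsilon t^{-i},\qquad i=0,1,2.\tag{12}$$

We first prove this with $e^{-p}$ in place of $\psi$. Let $r=1+|z|\lesssim1$, and note that

$$e^{-p}=G\big((U-z)/t\big)\exp\big(-\pi(Q-|U|^2)/t^2\big).$$

- On the cube $[-2r,2r]^d$, Taylor expansion of $\tanh$ shows that $U-x$ and $Q-|U|^2$, with their first two derivatives, are $\lesssim T^{-2}\lesssim\varepsilon t^2$. The chain rule gives the required bound.
- Off the cube, $|U|\ge T\tanh(2r/T)\ge r$. Hence $|x-z|\ge1$ and $p\ge\pi/t^2$. The first two derivatives of $p$ are bounded by a power of $n$. So $e^{-p}$ and the Gaussian, with their first two derivatives, are at most $n^Ce^{-1/t^2}$. This is below $\varepsilon$ because $t\lesssim N^{-2/3}$.

In particular, $\|\nabla^ie^{-p}\|_\infty\lesssim t^{-i}$. Since $\psi-e^{-p}=-\varepsilon e^{-2p}/(1+\varepsilon e^{-p})$, the claim (12) follows.

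Let $\varphi=\sum_ja_j\psi_j$. Summing (12) with the help of (11) gives both error bounds.

It remains to bound the parameters. They are at most 1 in the first layer, $\lesssim T^2N^\alpha=N^{d+7\alpha/2}$ in the second, and at most $N^d/\varepsilon=N^{2d+3\alpha/2}$ in the output layer. Both exponents are strictly below $\omega$, since $\alpha<k+1$, $k\ge2$ and

$$2\omega\ge4d+(k+2)^2+3\ge\max\{2d+7(k+1),\ 4d+3(k+1)\}.$$

Hence $\varphi\in\mathcal T$ for large $n$. $\square$
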